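\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Sq}{\mathcal{S}}
\newcommand{\kf}[2]{\|#1\|_{(2,#2)}}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title[Low rank regression with unknown variance]{Low rank regression with unknown variance:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Giraud's oracle inequality for rank selection in multivariate regression with unknown variance. It covers every design and every penalty allowed in the original statement, down to any factor $K>1$ above the minimal penalty, and it yields the explicit constant $20K/(\sqrt K-1)^2$. The selected estimator is compared directly with an estimator of fixed rank, by means of Pythagoras' theorem and the triangle inequality. The only probabilistic inequality needed is the bound on the variance of a Lipschitz function of a Gaussian vector.
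\end{abstract}

\maketitle

\section{Introduction}
This note concerns the main theorem of Giraud~\cite{Giraud} on the regression model
\[
Y=XA+\sigma E .
\]
One observes the $m\times n$ matrix $Y$ and the deterministic $m\times p$ design $X$, whose rank is denoted by $q$. The $p\times n$ matrix $A$ and the noise level $\sigma>0$ are unknown, and $E$ has independent standard Gaussian entries. The reduced rank estimator $\widehat A_r$ is a least-squares estimator of $A$ under the constraint that the rank be at most $r$. The problem is to choose $r$ from the data.

Giraud chooses a minimizer $\hat r$ of
\begin{equation}\label{crit}
\mathrm{Crit}'(r)=\|Y-X\widehat A_r\|^2\left(1+\frac{\pen'(r)}{nm}\right),
\end{equation}
which does not involve $\sigma$. His penalty is calibrated by
\[
\Sq(r)=\E\big[\kf{G}{r}\big],\qquad \kf{G}{r}^2=\sigma_1(G)^2+\dots+\sigma_r(G)^2,
\]
where $G$ is a $q\times n$ standard Gaussian matrix with singular values $\sigma_1(G)\ge\sigma_2(G)\ge\dots$. Theorem~2 of~\cite{Giraud} bounds the risk of $X\widehat A_{\hat r}$ as soon as $\pen'(r)$ exceeds a corrected version of $K\Sq(r)^2$ for some $K>1$. Proposition~2 there shows that $K<1$ leads to overfitting. Our contribution is a simpler proof of this theorem, with the same hypotheses and the same conclusion.

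Reduced rank estimators are due to Anderson~\cite{Anderson} and Izenman~\cite{Izenman}. Bunea, She and Wegkamp~\cite{BSW} gave a short proof of an oracle inequality for penalties linear in $r$, when $\sigma$ is known or can be estimated separately because $q<m$. Criteria free of $\sigma$ were studied again after~\cite{Giraud}. Bing and Wegkamp~\cite{BW} analyze $\|Y-X\widehat A_r\|^2/(nm-\lambda r)$, mainly in order to recover the rank. She and Tran~\cite[Theorem~3]{SheTran} bound the prediction error in terms of the complexity of the true model, for penalties with sufficiently large constants. These results do not cover the penalties built on $\Sq(r)$ with $K$ close to~$1$, and we know of no earlier proof of the full theorem other than the original one.

Section~\ref{sec-facts} collects the elementary facts that we use. The theorem is stated in Section~\ref{sec-main} and three variants are described in Section~\ref{sec-ext}. Section~\ref{sec-proofs} contains their proofs. The proof of the theorem consists of Sections~\ref{sec-facts}, \ref{sec-lemma} and~\ref{sec-thm}.

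\subsection*{What is new here?}
The proof in~\cite{Giraud} expands the squares in $\mathrm{Crit}'(\hat r)\le\mathrm{Crit}'(r)$. It then has to control the cross terms $\langle E,X\widehat A_k-XA_r\rangle$, where $A_r$ is a rank $r$ approximation of $A$. This takes a block decomposition in the singular bases of $XA_r$ (Lemma~3 there), an exponential deviation bound (Lemma~4), and a lower bound on $\Sq(k)^2$ linear in $k$ to sum the deviations (Lemma~1). Two observations make these steps unnecessary.
\begin{itemize}
\item For $k>r$, the matrix $X\widehat A_k-X\widehat A_r$ is the leading part of the projected residual of $\widehat A_r$. Its squared norm is both the decrease of the residual sum of squares and a squared Ky Fan norm. Moreover, the distance from the residual of $\widehat A_r$ to the noise is exactly $\|X\widehat A_r-XA\|$, which we are allowed to lose. So neither $A_r$ nor any cross term appears.
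\item There are at most $n$ candidate ranks, and $\pen'(r)+1\ge n$ for each of them. We can therefore afford an error of order $\sigma^2$ per rank, and a variance bound provides it.
\end{itemize}
Two ingredients are borrowed. Expressing the distance between two nested estimators as a difference of residuals, with one case for each ordering of their indices, is a known device; see Blanchard, Hoffmann and Rei\ss~\cite[Proposition~3.1]{BHR} for projections on a fixed basis. In the present model, such differences of residuals are used to locate the selected rank in~\cite[Proposition~1]{BSW} and~\cite[Proposition~1]{BW}. The idea of treating a Ky Fan norm minus a multiple of the Hilbert--Schmidt norm as a single Lipschitz function comes from the proof of~\cite[Lemma~4]{Giraud}.

\subsection*{Notations}
The Hilbert--Schmidt norm of a matrix $B$ is $\|B\|$, its transpose is $B^*$, and $P$ is the orthogonal projector onto the range of $X$. We set $x_+=\max(x,0)$ and $\E[Z]^2=(\E[Z])^2$. The residual and the error at rank $k$ are
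\[
R_k=Y-X\widehat A_k,\qquad L_k=\|X\widehat A_k-XA\|=\|R_k-\sigma E\|.
\]
Statements from other articles are numbered as in their arXiv versions.

\section{A few facts on $\Sq(r)$ and on the residuals}\label{sec-facts}

\subsection{Expected norms}
By Ky Fan's maximum principle~\cite{Fan}, $\kf{B}{k}$ is the maximum of $\|\Pi B\|$ over the orthogonal projectors $\Pi$ of rank $k$. Hence it satisfies the triangle inequality, it is nondecreasing in $k$, and it is at most $\|B\|$.

The Gaussian Poincar\'e inequality states that
\begin{equation}\label{poincare}
\Var f(E)\le \E\big[\|\nabla f(E)\|^2\big]
\end{equation}
when $f$ is locally Lipschitz and $f(E)$ is square integrable (see~\cite[Theorem~3.20]{BLM} for smooth $f$; the general case follows by approximation). For the theorem we only need that $\Var f(E)\le \ell^2$ when $f$ is $\ell$-Lipschitz.

\begin{lemma}\label{means}
We have $\E[\|E\|]^2\ge nm-1$. For $1\le k\le\min(n,q)$, we have $\E[\kf{PE}{k}]=\Sq(k)$ and $\Sq(k)^2\ge n-1$.
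\end{lemma}

\begin{proof}
Write $P=UU^*$, where $U$ has $q$ orthonormal columns. Then $G=U^*E$ is a $q\times n$ standard Gaussian matrix and $\kf{PE}{k}=\kf{G}{k}$. Both $\|E\|$ and $\kf{G}{k}$ are $1$-Lipschitz functions of $E$, so their variances are at most $1$. The second moment of the former is $nm$. That of the latter is at least $n$, since $\sigma_1(G)$ is at least the length of the first row of $G$.
\end{proof}

\subsection{Distance between two estimators}
Let $PY=\sum_{i\le\min(n,q)} d_iu_iv_i^*$ be a singular value decomposition, with $d_1\ge d_2\ge\dots$ and $Pu_i=u_i$. The matrices $XB$ with $\rank B\le k$ are exactly the matrices $C$ with $\rank C\le k$ and $PC=C$. They satisfy $\|Y-C\|^2=\|Y-PY\|^2+\|PY-C\|^2$. By the Eckart--Young theorem~\cite{EY}, the matrix of rank at most $k$ closest to $PY$ is the sum of the first $k$ terms of the decomposition. It is unique when the $d_i$ are distinct, which holds almost surely. This gives the classical formulas
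\begin{equation}\label{svd}
X\widehat A_k=\sum_{i\le k}d_iu_iv_i^*,\qquad \|R_k\|^2=\|Y-PY\|^2+\sum_{i>k}d_i^2 .
\end{equation}

\begin{lemma}\label{nested}
For $0\le j\le k\le \min(n,q)$,
\[
\|X\widehat A_k-X\widehat A_j\|^2=\|R_j\|^2-\|R_k\|^2\le \kf{PR_j}{k}^2 .
\]
\end{lemma}

\begin{proof}
By~\eqref{svd}, the first two expressions equal $d_{j+1}^2+\dots+d_k^2$. The numbers $d_{j+1},\dots,d_k$ are the $k-j$ largest singular values of $PR_j=\sum_{i>j}d_iu_iv_i^*$.
\end{proof}

\section{The case of unknown variance}\label{sec-main}
The following statement is Theorem~2 of~\cite{Giraud}, with a value for its constant.

\begin{theorem}\label{main}
Let $K>1$ and $1\le r_{\max}\le\min(n,q)$. Suppose that $K\Sq(r_{\max})^2+1<nm$ and that
\begin{equation}\label{condpen}
\pen'(r)\ge\frac{K\Sq(r)^2}{1-\frac1{nm}\big(1+K\Sq(r)^2\big)}\qquad\text{for }1\le r\le r_{\max}.
\end{equation}
If $\hat r$ minimizes~\eqref{crit} over $\{1,\dots,r_{\max}\}$, then
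\begin{multline}\label{oracle}
\E\big[\|X\widehat A_{\hat r}-XA\|^2\big]\\
\le c(K)\min_{1\le r\le r_{\max}}\left\{\E\big[\|X\widehat A_r-XA\|^2\big]\left(1+\frac{\pen'(r)}{nm}\right)+(\pen'(r)+1)\sigma^2\right\}
\end{multline}
with $c(K)=20K/(\sqrt K-1)^2$.
\end{theorem}

The hypotheses are easier to read in terms of
\begin{equation}\label{pt}
p_k=\frac{\pen'(k)}{nm}\qquad\text{and}\qquad t_k=\frac{K\Sq(k)^2}{nm-1}.
\end{equation}
The criterion is then $(1+p_k)\|R_k\|^2$, and the hypotheses say that every candidate rank $k$ satisfies
\begin{equation}\label{condpt}
0\le t_k<1\qquad\text{and}\qquad p_k\ge\frac{t_k}{1-t_k}.
\end{equation}

The role of the condition $K>1$ is visible in the proof. We bound the distance $D$ between $X\widehat A_{\hat r}$ and $X\widehat A_r$ by $D/\sqrt K$ plus terms that~\eqref{oracle} allows, and then solve for $D$.

\section{Comments and extensions}\label{sec-ext}
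Nothing in this section is needed for Theorem~\ref{main}.

\subsection{Allowing the rank zero}
The minimum in~\eqref{oracle} runs over the ranks that can be selected, and it cannot in general include $r=0$. Indeed, for $A=0$ the left-hand side is at least $n\sigma^2$, whereas the term $r=0$ with $\pen'(0)=0$ equals $\sigma^2$. This term can be included once $\widehat A_0=0$ is a candidate. We set $\kf{B}{0}=0$ and $\Sq(0)=0$.

\begin{proposition}\label{zero}
Under the hypotheses of Theorem~\ref{main}, let $\pen'(0)\ge0$ and let $\hat r$ minimize~\eqref{crit} over $\{0,\dots,r_{\max}\}$. Then~\eqref{oracle} holds with the minimum over $0\le r\le r_{\max}$, for another constant depending only on $K$.
\end{proposition}

\subsection{The case of known variance}
The same argument recovers Theorem~1 of~\cite{Giraud}.

\begin{proposition}\label{known}
Let $K>1$ and let $\mathcal R\subset\{0,\dots,\min(n,q)\}$ be nonempty. Suppose that $\pen(r)\ge K\Sq(r)^2$ on $\mathcal R$, and let $\hat r$ minimize $\|R_r\|^2+\pen(r)\sigma^2$ over $\mathcal R$. Then, for a constant $c'(K)$ depending only on $K$,
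\[
\E[L_{\hat r}^2]\le c'(K)\min_{r\in\mathcal R}\big\{\E[L_r^2]+(\pen(r)+1)\sigma^2\big\}.
\]
\end{proposition}

\subsection{Non-Gaussian errors}
An extension to sub-Gaussian errors is outlined in~\cite[Section~5.2]{Giraud}. Since we only use variances, some heavier tails can be handled too. The next result applies for instance to independent Laplace entries, which satisfy a Poincar\'e inequality with a dimension-free constant~\cite{Ledoux}. If singular values are tied, we define all the $X\widehat A_k$ by~\eqref{svd} from the same decomposition.

\begin{proposition}\label{nongauss}
Suppose that the entries of $E$ are centered, uncorrelated and of variance~$1$, and that $\Var f(E)\le\kappa$ for every $1$-Lipschitz function $f$. Let $K>1$, and suppose that~\eqref{condpt} holds for $1\le k\le r_{\max}\le\min(n,q)$ with
\[
p_k=\frac{\pen'(k)}{nm}\qquad\text{and}\qquad t_k=K\,\frac{\E[\kf{PE}{k}]^2}{\E[\|E\|]^2}.
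\]
Then a minimizer $\hat r$ of~\eqref{crit} over $\{1,\dots,r_{\max}\}$ satisfies~\eqref{oracle} with a constant depending only on $K$ and $\kappa$.
\end{proposition}

\subsection{Other families of estimators}
Lemma~\ref{nested} uses that the estimators are truncations of a single decomposition. Our argument therefore does not give the extension to arbitrary estimators suggested in~\cite[Section~5.3]{Giraud}.

\section{Proof of the main results}\label{sec-proofs}
Dividing $Y$ and $A$ by $\sigma$ does not change $\hat r$, so we take $\sigma=1$. Thus $\|R_r-E\|=L_r$.

\subsection{A deterministic lemma}\label{sec-lemma}
The next lemma holds for each realization of $E$.

\begin{lemma}\label{det}
Let $\hat r$ minimize $(1+p_k)\|R_k\|^2$ over a set $\mathcal R\subset\{0,\dots,\min(n,q)\}$ on which~\eqref{condpt} holds. For $0<\theta<1$, set
\[
f_k(B)=\kf{PB}{k}-\theta\sqrt{t_k}\,\|B\|\qquad\text{and}\qquad W=\max_{k\in\mathcal R}f_k(E)_+ .
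\]
Then, for every $r\in\mathcal R$,
\begin{equation}\label{pathwise}
(1-\theta)L_{\hat r}\le 2L_r+\sqrt{p_r}\,L_r+\sqrt{p_r}\,\|E\|+W .
\end{equation}
\end{lemma}

\begin{proof}
Write $k=\hat r$ and $D=\|X\widehat A_k-X\widehat A_r\|$. Since $(1+p_k)^{-1}\le1-t_k$, the minimality of $k$ gives $\|R_k\|^2\le(1-t_k)(1+p_r)\|R_r\|^2$, and hence
\begin{equation}\label{select}
\|R_k\|^2-\|R_r\|^2\le(p_r-t_k)\|R_r\|^2 .
\end{equation}
If $k\le r$, the left-hand side is $D^2$ by Lemma~\ref{nested}, so $D\le\sqrt{p_r}\,\|R_r\|$.

If $k>r$, the left-hand side is $-D^2$, so $\sqrt{t_k}\,\|R_r\|\le D+\sqrt{p_r}\,\|R_r\|$. The inequality in Lemma~\ref{nested} then yields
\[
D\le\kf{PR_r}{k}=f_k(R_r)+\theta\sqrt{t_k}\,\|R_r\|\le f_k(R_r)+\theta D+\sqrt{p_r}\,\|R_r\| .
\]
As $f_k$ is $(1+\theta)$-Lipschitz and $\|R_r-E\|=L_r$, we have $f_k(R_r)\le W+(1+\theta)L_r$.

In both cases,
\[
(1-\theta)D\le(1+\theta)L_r+\sqrt{p_r}\,\|R_r\|+W .
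\]
We conclude with $L_k\le L_r+D$ and $\|R_r\|\le L_r+\|E\|$.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}\label{sec-thm}
Fix $r$ in $\mathcal R=\{1,\dots,r_{\max}\}$. Apply Lemma~\ref{det} with $p_k,t_k$ as in~\eqref{pt} and $\theta=1/\sqrt K$, so that $\theta\sqrt{t_k}=\Sq(k)/\sqrt{nm-1}$. Lemma~\ref{means} gives $\E[f_k(E)]\le0$, whence $f_k(E)_+\le|f_k(E)-\E[f_k(E)]|$. Each $f_k$ is $2$-Lipschitz, so
\begin{equation}\label{W}
\E[W^2]\le\sum_{k=1}^{r_{\max}}\Var f_k(E)\le4n\le4\big(\Sq(r)^2+1\big)\le4\big(\pen'(r)+1\big),
\end{equation}
where the last two steps use Lemma~\ref{means} and~\eqref{condpen}. The square of a sum of four terms is at most four times the sum of their squares, and $p_r\E[\|E\|^2]=\pen'(r)$. Thus~\eqref{pathwise} gives
\begin{equation}\label{squared}
(1-\theta)^2\,\E[L_{\hat r}^2]\le4\Big((4+p_r)\E[L_r^2]+\pen'(r)+\E[W^2]\Big).
\end{equation}
By~\eqref{W}, the right-hand side is at most $20\big((1+p_r)\E[L_r^2]+\pen'(r)+1\big)$. Since $(1-\theta)^{-2}=K/(\sqrt K-1)^2$, this is~\eqref{oracle}.\qed

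\subsection{Proof of Proposition~\ref{zero}}\label{sec-zero}
Apply Lemma~\ref{det} with $\mathcal R=\{0,\dots,r_{\max}\}$ and $\theta=K^{-1/4}$, and set $\delta=K^{1/4}-1$. Inequality~\eqref{squared} still holds, so it suffices to show that $\E[W^2]\le10/\delta^2$.

The rank $0$ does not contribute to $W$. Let $k\ge1$. The length of the first row of $G$ is at least $n^{-1/2}\sum_j|G_{1j}|$, so $\Sq(k)\ge\sqrt{2n/\pi}\ge\sqrt{n/2}$. With Lemma~\ref{means} we get
\[
\E[f_k(E)]\le-\delta\Sq(k)\le-a,\qquad\text{where }a=\delta\sqrt{n/2}.
\]
Let $Z=f_k(E)-\E[f_k(E)]$. By~\eqref{poincare}, $\E[Z^2]\le4$ and $\Var(Z^2)\le16\,\E[Z^2]\le64$, so $\E[Z^4]\le80$. Since $f_k(E)_+\le(Z-a)_+\le Z^2/(4a)$, summing over at most $n$ ranks gives $\E[W^2]\le 80n/(16a^2)=10/\delta^2$.\qed

\subsection{Proof of Proposition~\ref{known}}
Take $\theta$ and $\delta$ as in Section~\ref{sec-zero}, and define $W$ from the functions $f_k(B)=\kf{PB}{k}-\theta\sqrt{\pen(k)}$. They are $1$-Lipschitz and satisfy $\E[f_k(E)]\le-\delta\Sq(k)$, and the rank $0$ does not contribute to $W$. As above, $\E[W^2]\le10/\delta^2$.

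Fix $r\in\mathcal R$, and let $k=\hat r$ and $D=\|X\widehat A_k-X\widehat A_r\|$. In place of~\eqref{select} we have $\|R_k\|^2-\|R_r\|^2\le\pen(r)-\pen(k)$. If $k\le r$, Lemma~\ref{nested} gives $D\le\sqrt{\pen(r)}$. If $k>r$, it gives $\sqrt{\pen(k)}\le D+\sqrt{\pen(r)}$ and
\[
D\le f_k(R_r)+\theta\sqrt{\pen(k)}\le W+L_r+\theta D+\sqrt{\pen(r)} .
\]
In both cases $(1-\theta)L_{\hat r}\le2L_r+\sqrt{\pen(r)}+W$. Squaring and taking expectations proves the claim.\qed

\subsection{Proof of Proposition~\ref{nongauss}}
Apply Lemma~\ref{det} with $\theta=1/\sqrt K$. Now $\E[f_k(E)]=0$, so $\E[W^2]\le4\kappa n$ as in~\eqref{W}. For a unit vector $u$ in the range of $X$ and $1\le r\le r_{\max}$,
\[
n=\E\big[\|u^*E\|^2\big]\le\E\big[\kf{PE}{r}^2\big]\le\E\big[\kf{PE}{r}\big]^2+\kappa\le nm\,t_r+\kappa\le\pen'(r)+\kappa .
\]
Inequality~\eqref{squared} remains valid because $\E[\|E\|^2]=nm$. Inserting $\E[W^2]\le4\kappa(\pen'(r)+\kappa)$ into it gives the result.\qed

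\end{document}
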